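# Rollout-based Game-tree Search Outprunes SSS\* and MTD(f), and Cannot Be Outpruned

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinstein, Littman and Goschin showed that a rollout algorithm, FSSS-Minimax, never visits a state that alpha-beta prunes. Huang later showed that rollouts can reproduce SSS\*. This paper shows that they can do strictly better. For every first guess $f$, we give a rollout algorithm that computes the minimax value and visits only states visited by both alpha-beta and MTD($f$), a family that includes SSS\* and its dual. When the range of rewards includes its endpoints, the guarantee is maximal: any correct algorithm that always stays within the leaves expanded by ours must expand all of them. The saving can be of the largest possible order. On a uniform tree with $N$ leaves, our algorithm can expand $O(\sqrt N)$ leaves while alpha-beta, SSS\*, its dual and FSSS-Minimax each expand $\Omega(N)$.

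## 1. Introduction

A rollout algorithm solves a game tree by following trajectories from the root to a leaf and backing up what it learns. Such algorithms are best known for approximate planning, but they can also prune exactly. Weinstein et al. [2012] adapted forward-search sparse sampling [Walsh et al., 2010] to minimax trees. They proved that the result, here called FSSS, *dominates* alpha-beta: on every tree it expands a subset of the leaves that alpha-beta expands.

The classical algorithm with this property is SSS\* [Stockman, 1979], whose mirror image is Dual\* [Marsland et al., 1987]. Plaat et al. [1996] expressed both as sequences of null-window searches. They are the extreme members of the family MTD($f$), where $f$ is a first guess at the value. Huang [2015] gave rollout policies that reproduce the leaf sequences of alpha-beta and of SSS\*. In these results the algorithm being improved upon is alpha-beta. We know of no earlier algorithm proved to dominate SSS\* strictly. FSSS does not, as its authors observed.

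This paper introduces Lazy-FSSS($f$), which moves the benchmark from alpha-beta to MTD($f$). We prove three things about it.

- It dominates MTD($f$) as well as alpha-beta (Theorem 2).
- It is not strictly dominated by any correct algorithm, on any tree shape (Theorem 3).
- It can save a factor of order $\sqrt N$ over MTD($f$) and FSSS on uniform trees with $N$ leaves (Theorem 4).

The next section fixes the setting and recalls MTD($f$). We then present the algorithm and run it on a small tree, which also shows that no algorithm dominates both SSS\* and FSSS. The formal comparison follows. The last two sections cover related work, costs and open questions.

## 2. Setting

A game tree $G$ is a finite rooted tree whose children are ordered from left to right. Each internal state is a max state or a min state. The types need not alternate, and the number of children may vary.

Each leaf $z$ has a reward $R(z)$ in a totally ordered set $D$ with least element $\bot$ and greatest element $\top\neq\bot$. Examples are a range of integers, $[0,1]$, and $\mathbb R\cup\{\pm\infty\}$. Ties are allowed. The minimax value of a state $s$ is $V(s)$.

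An algorithm learns a reward by *expanding* the leaf. It is *correct* if it always returns the value of the root. A *completion* is an assignment of rewards that agrees with those learned so far.

We use the same bounds as FSSS. An unexpanded leaf has $L=\bot$ and $U=\top$, and an expanded leaf has $L=U=R$. At a max (min) state, each bound is the maximum (minimum) of that bound over the children. Thus $L(s)$ and $U(s)$ are the values of $s$ in the all-$\bot$ and all-$\top$ completions.

To treat ties exactly, we use cuts. A *cut* $t$ divides $D$ into a lower part, whose members satisfy $v<t$, and an upper part, whose members satisfy $v>t$. Values and cuts together are totally ordered, and no value equals a cut. The cuts immediately below and above $v$ are $v^-$ and $v^+$, so
$$v<t\iff v^+\le t,\qquad v>t\iff v^-\ge t .$$
For integer rewards one may take $v^\pm=v\pm\frac12$.

A *guard* of $s$ is a left sibling of $s$ or of an ancestor of $s$. It is a *max-guard* if its parent is a max state, and a *min-guard* otherwise. The guards of a state have disjoint subtrees, so they are ordered from left to right. Alpha-beta, started with window $(\bot,\top)$, visits $s$ exactly when
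$$\max\bigl(\bot,\ \max_a V(a)\bigr)<\min\bigl(\top,\ \min_m V(m)\bigr),\tag{1}$$
where $a$ ranges over the max-guards of $s$ and $m$ over its min-guards [Knuth and Moore, 1975; Baudet, 1978].

### 2.1. MTD(f)

MTD($f$) [Plaat et al., 1996] repeatedly calls a null-window search with memory, Test$(s,t)$, where $t$ is a cut.

- If $s$ has a stored upper bound below $t$ or a stored lower bound above $t$, Test returns that bound.
- Otherwise, at a leaf, it returns the reward.
- At a max state, it tests the children from left to right, stops if one returns a value above $t$, and returns the largest value obtained. Min states are symmetric.

The result $g$ satisfies $V(s)\le g<t$ or $t<g\le V(s)$, and is stored as an upper or a lower bound accordingly.

The first guess $f$ is a cut with $\bot<f<\top$. The first *pass* is Test$(\mathrm{root},f)$. If a pass at $t$ returns $g<t$, the next pass uses $g^-$. Otherwise it uses $g^+$. The algorithm stops when its bounds on the root, initially $\bot$ and $\top$, meet. With $f=\top^-$ this is MTD($+\infty$), which Plaat et al. show expands the same leaves as SSS\*. With $f=\bot^+$ it is Dual\*.

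## 3. Lazy-FSSS

At a min state, SSS\* finishes with one child before starting the next, because the first child determines the cut at which the second is tested. Often a range for that cut is enough to predict what happens in the second child, and the second child may then make the rest of the first irrelevant. Lazy-FSSS therefore moves on early. It returns to unfinished work when a reward falls inside the uncertain range.

Each state has four cuts, computed from the current bounds. At the root,
$$\alpha=\bot^+,\qquad \beta=\top^-,\qquad \gamma=\delta=f .$$
Let $c$ be a child of $s$. Let $l$ range over the left siblings of $c$ and $r$ over its right siblings, omitting terms with an empty range. If $s$ is a max state, $c$ inherits $\beta$ and $\gamma$, and
$$\begin{aligned}
\alpha(c)&=\max\Bigl(\alpha(s),\ \max_l U(l)^+,\ \max_r\min\bigl(U(r)^-,\gamma(s)\bigr)\Bigr),\\
\delta(c)&=\max\Bigl(\delta(s),\ \max_l L(l)^+\Bigr).
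\end{aligned}\tag{2}$$
If $s$ is a min state, $c$ inherits $\alpha$ and $\delta$, and
$$\begin{aligned}
\beta(c)&=\min\Bigl(\beta(s),\ \min_l L(l)^-,\ \min_r\max\bigl(L(r)^+,\delta(s)\bigr)\Bigr),\\
\gamma(c)&=\min\Bigl(\gamma(s),\ \min_l U(l)^-\Bigr).
\end{aligned}\tag{3}$$

We call the terms involving $r$ *right terms*. They allow for the possibility that a right sibling settles $s$ in an earlier pass of MTD($f$). Since $\gamma\le f\le\delta$ everywhere, right terms of $\alpha$ are at most $f$, and right terms of $\beta$ are at least $f$. The algorithm may enter states with $\alpha>\beta$.

**Algorithm 1: Lazy-FSSS($f$)**

```
Solve(G, f)
    while L(root) < U(root) do            // one rollout
        s ← root
        while s is not an unexpanded leaf do
            if s is a leaf then s ← Restart(s)
            else s ← Traverse(s)
        expand s and update L, U at its ancestors
    return L(root)

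Traverse(s)
    if s is a max state then
        return the leftmost child c with U(c) > β(s) or U(c) = U(s)
    else
        return the leftmost child c with L(c) < α(s) or L(c) = L(s)

Restart(z)
    if R(z) < f then
        return the leftmost min-guard m of z with L(m) ≤ R(z)
    else
        return the leftmost max-guard a of z with U(a) ≥ R(z)
```

We call Traverse$(s)$ the *chosen* child of $s$. The rule of taking the leftmost child with the best clipped bound comes from FSSS. The updates (2) and (3) and the restarts are new. Note that a rollout which visits a state has also visited all its ancestors, because the parent of a guard of $z$ is an ancestor of $z$.

Reversing the order of $D$ and exchanging max and min states exchanges $L$ with $U$, $\alpha$ with $\beta$, and $\gamma$ with $\delta$. All appeals to symmetry below refer to this operation.

## 4. Comparison by Example

Consider the tree
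$$\min\Bigl(\max(x_1,x_2),\ \max\bigl(\min(x_3,x_4),x_5\bigr)\Bigr)$$
with $D=\mathbb R\cup\{\pm\infty\}$, $x_1=1$ and $f=\top^-$. Alpha-beta and SSS\* both begin with $x_1$ and $x_2$. Lazy-FSSS begins with $x_1$ and $x_3$. If $x_3=x_5=0$, it expands $x_5$ and stops, having saved $x_2$.

Suppose instead that $x_3=2$. Whether SSS\* continues with $x_4$ or with $x_5$ now depends on $x_2$. The third rollout of Lazy-FSSS reaches $x_3$ again, with $\beta=1^-$ and $\alpha=\top^-$. It restarts at the left child of the root and expands $x_2$.

The same tree shows why a benchmark has to be selected. Throughout, FSSS breaks ties to the left, as in Weinstein et al. [2012].

**Proposition 1.** *No correct algorithm dominates both SSS\* and FSSS, or both SSS\* and Dual\*.*

**Proof.** Fix $x_1=1$ and $x_3=2$, and consider three choices of $(x_2,x_4,x_5)$.

- On $(3,0,0)$, FSSS and Dual\* skip $x_2$. Once $x_1$ is known, the left child of the root has lower bound $1$, while the right child has value $0$.
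- On $(3,0,3)$, SSS\* makes passes at $\top^-$ and $3^-$, and skips $x_4$.
- On $(0,3,0)$, SSS\* makes passes at $\top^-$ and $1^-$, and skips $x_5$.

The three root values differ, so a correct algorithm must expand one of $x_2,x_4,x_5$. The first that it expands is the same on all three inputs, and on one of them this violates dominance. ■

## 5. Formal Comparison

The analysis rests on a condition that certifies, from the current bounds alone, that MTD($f$) will visit a state. Define *safe* states as follows.

- The root is safe.
- A child of a max state $s$ is safe if $s$ is safe and every left sibling $l$ of the child has $U(l)<\beta(s)$.
- A child of a min state $s$ is safe if $s$ is safe and every left sibling $l$ of the child has $L(l)>\alpha(s)$.

The ancestors, the guards and the chosen child of a safe state are safe. A state is *finally safe* if it is safe when all leaves are expanded, so that $L=U=V$.

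**Lemma 1.**

*(a) A safe state remains safe as more leaves are expanded. In particular, it is finally safe.*

*(b) For every unsafe state there is a completion on which it never becomes safe.*

*(c) Every max-guard $a$ and min-guard $m$ of a safe state satisfy $U(a)<\top$, $L(m)>\bot$ and $U(a)<L(m)$.*

**Proof.** The cuts $\alpha,\gamma$ are nondecreasing functions of upper bounds only. The cuts $\beta,\delta$ are nondecreasing functions of lower bounds only. Expansions can only lower $U$ and raise $L$, which gives (a).

For (b), take the highest unsafe state on the path from the root. By symmetry, assume its parent $s$ is a min state. Then it has a left sibling $m$ with $L(m)<\alpha(s)$. Give reward $\bot$ to the unexpanded leaves in the subtree of $m$, and $\top$ to all other unexpanded leaves. Then $L(m)$ never changes. Neither does $\alpha(s)$, which depends only on upper bounds of subtrees disjoint from that of $s$.

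For (c), the first two inequalities follow from $\beta\le\top^-$ and $\alpha\ge\bot^+$. If the parent of $a$ lies above the parent $s$ of $m$, then $U(a)^+\le\alpha(s)<L(m)$. The other case is symmetric. ■

### 5.1. Progress

**Theorem 1.** *Lazy-FSSS($f$) visits only safe states. Every restart is well defined and occurs at a leaf $z$ with $\beta(z)<R(z)<\alpha(z)$. Every rollout expands a new leaf, and the algorithm is correct.*

**Proof.** Call a state *live* if some cut $t$ satisfies $\alpha\le t\le\beta$ and $L<t<U$ there. Call it *crossed* if $\beta<\alpha$, $L<\alpha$ and $\beta<U$ there. We show by induction along a rollout that each visited state is safe, and is live or crossed. The root is live, with $t=L(\mathrm{root})^+$.

*Traversal.* By symmetry, let $s$ be a max state with chosen child $c$. Then $c$ is safe, $\beta(c)=\beta(s)$, $\alpha(c)\ge\alpha(s)$ and $L(c)\le L(s)$. If $U(s)>\beta(s)$, the choice rule gives $U(c)>\beta(s)$. So if $s$ is crossed, $c$ is crossed.

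Now let $s$ be live. Each left sibling $l$ of $c$ has $U(l)<\beta(s)$ and $U(l)<U(s)$. There are two cases.

- Suppose $\alpha(c)>\beta(s)$. Only a right term can cause this, so $U(s)>\beta(s)$ and hence $U(c)>\beta(s)$. Also $L(c)\le L(s)<\beta(s)<\alpha(c)$. Thus $c$ is crossed.
- Suppose $\alpha(c)\le\beta(s)$, and put $t'=\min(\beta(s),U(s)^-)$. Every term of $\alpha(c)$ in (2) is at most $U(s)^-$, so $\alpha(c)\le t'\le\beta(c)$. Also $L(c)\le L(s)<t'<U(c)$. Thus $c$ is live.

*Restart.* An expanded leaf $z$ is not live, so it is crossed. Its reward $p$ therefore satisfies $\beta(z)<p<\alpha(z)$. By symmetry, assume $p<f$.

The initial value of $\beta$ and its right terms are at least $f$. So $\beta(z)<p$ implies that some min-guard of $z$ has lower bound at most $p$. Let $m$ be the leftmost one, and let $s$ be its parent. The state $m$ is safe, and the safety of $z$ gives
$$\alpha(m)=\alpha(s)<L(m)\le p .$$

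By Lemma 1(c), the cut $\bot^+$ and the cuts $U(a)^+$, for max-guards $a$ of $z$, are all below $L(m)$. So $\alpha(z)>p$ is caused by a right term introduced at some max ancestor $w$ of $z$, and then $\gamma(w)>p$. Since $\alpha(s)<p$, the state $w$ is not above $s$. Hence $m$ is a min-guard of $w$, and $U(m)^-\ge\gamma(w)>p$.

Every min-guard of $m$ is a min-guard of $z$ to the left of $m$, so its lower bound exceeds $p$. The other terms of $\beta(m)$ are at least $f$. Thus $\beta(m)\ge p^+$, and $m$ is live with $t=p^+$.

Each restart moves to a subtree entirely to the left of the current leaf, so the rollout eventually reaches an unexpanded leaf. There are finitely many leaves and $L\le V\le U$ always holds, so the algorithm stops with the correct value. ■

### 5.2. Lazy-FSSS and MTD(f)

**Lemma 2.** *Every finally safe leaf is expanded by alpha-beta and by MTD($f$).*

**Proof.** In this proof the four cuts are computed with $L=U=V$. Let $s_0,\dots,s_k$ be the path from the root to the leaf. For alpha-beta, the claim follows from Lemma 1(c) and (1).

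By Lemma 1(c), either all max-guards of the leaf have values below $f$, or all its min-guards have values above $f$. By symmetry, assume the former. Put $t=\gamma(s_k)$, which is the minimum of $f$ and the cuts $V(m)^-$ over min-guards $m$. Then
$$V(a)<t<V(m)\quad\text{for all max-guards $a$ and min-guards $m$ of $s_k$.}\tag{4}$$
So no guard causes a cutoff in a pass at $t$. If $t=f$, the first pass reaches the leaf.

Suppose $t<f$, and let $j$ be the last index with $\gamma(s_j)>t$. Then $s_j$ is a min state, and some left sibling of $s_{j+1}$ has a value $v$ with $t=v^-$. Safety gives $\alpha(s_j)\le t$ and $v>\bot$.

We first show, by downward induction on $i$, that
$$V(s_i)\le v\qquad(0\le i\le j).\tag{5}$$
This is clear for $i=j$, and the step is immediate when $s_i$ is a min state. Let $s_i$ be a max state. The left siblings of $s_{i+1}$ have values below $t$, by (4). A right sibling $r$ satisfies
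$$\min\bigl(V(r)^-,\gamma(s_i)\bigr)\le\alpha(s_{i+1})\le\alpha(s_j)\le t .$$
Since $\gamma(s_i)>t$, this gives $V(r)\le v$. So (5) holds.

Now consider the initial passes of MTD($f$), for as long as their cuts $\tau$ exceed $t$, or equivalently exceed $v$. These passes never reach $s_{j+1}$, because its left sibling of value $v$ causes a cutoff if no earlier sibling does. By (5), each call on $s_0,\dots,s_j$ returns an upper bound below $\tau$.

We claim that each such bound is at least $v$. Use induction on the order in which the calls return.

- A stored bound is the result of an earlier call.
- At a max state $s_i$, all children are tested, including $s_{i+1}$. So the result is at least $v$.
- At a min state $s_i$, the children tested are min-guards of $s_k$ and, if $i<j$, possibly $s_{i+1}$, which causes a cutoff. A min-guard $m$ returns either a value above $\tau$ or an upper bound on $V(m)\ge v$. So the result is again at least $v$.

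Each of these passes therefore returns a reward $g$ with $\bot<v\le g<\tau$, and is followed by a pass at $g^-\ge t$. The cuts strictly decrease and there are finitely many rewards, so some pass uses exactly $t$. When it begins, the only bounds stored on the path are upper bounds above $t$, and these do not stop Test. By (4), this pass reaches the leaf. ■

**Theorem 2.** *On every game tree and for every first guess $f$, each state visited by Lazy-FSSS($f$) is visited by both MTD($f$) and alpha-beta.*

**Proof.** From a visited state, the rollout descends to a leaf in its subtree. That leaf is safe by Theorem 1, and finally safe by Lemma 1(a). By Lemma 2, both algorithms visit it, and hence all its ancestors. ■

### 5.3. Lazy-FSSS and Arbitrary Algorithms

We now show that the improvement cannot be continued. The reason is that, at every moment, the only new leaf that Lazy-FSSS is certain to expand is the next one.

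**Lemma 3.** *Suppose Lazy-FSSS($f$) is about to begin a rollout that will expand $x$. For every unexpanded leaf $y\ne x$, there is a completion on which it never expands $y$.*

**Proof.** Unless stated otherwise, bounds, cuts and the words "safe" and "chosen" refer to the present moment. If $y$ is unsafe, Lemma 1(b) and Theorem 1 give the result. So let $y$ be safe.

Let $C$ be the set of states visited by the coming rollout. It contains the chosen child of each of its internal states, and it does not contain $y$. Let $c$ be the highest state outside $C$ on the path to $y$. Then $c$ is safe and its parent $s$ lies in $C$. By symmetry, assume $s$ is a min state.

Give every unexpanded leaf the reward $\bot$. From now on $L$ and $\beta$ never change, and $\alpha$ can only fall. We show that $c$ is never visited again, which proves the lemma.

*Step 1: at a min state $u$, every future call of Traverse returns either the presently chosen child $d$ or a presently unsafe child.*

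The children to the left of $d$ continue to fail the test in Traverse. The child $d$ can begin to fail it only if it now passes through $L(d)<\alpha(u)$. In that case all children to the right of $d$ are unsafe. This proves Step 1.

The chosen child of $s$ lies in $C$, so Traverse never returns $c$. If $L(c)>f$, Restart cannot return $c$ either, and we are done.

Assume therefore that $L(c)<f$. Let $Z$ consist of the right siblings of $c$ and their descendants. For $u\in Z$ we have $\beta(u)\le L(c)^-<f$. We also have $\beta(u)\le L(m)^-\le U(m)^-$ for every min-guard $m$ of $u$. Hence
$$\beta(u)<f\quad\text{and}\quad\beta(u)\le\gamma(u)\qquad(u\in Z).\tag{6}$$
Call a state $u$ *low* if $u\in Z$ and $U(u)<\min(\alpha(u),\beta(u))$.

*Step 2: the following hold.*

1. *Every child of a low max state is low.*
2. *Every safe unchosen child of a max state in $Z$ is low.*
3. *The chosen child of a low min state is low.*

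Item 1 is immediate from (2).

For item 2, let $d$ be the chosen child of $u$, and let $e$ be another safe child. If $e$ is to the left of $d$, the choice rule gives $U(e)<\beta(u)$ and $U(e)<U(d)$. By (6),
$$U(e)<\min\bigl(U(d)^-,\gamma(u)\bigr)\le\alpha(e).$$
If $e$ is to the right of $d$, its safety gives $U(d)<\beta(u)$, so $d$ was chosen because $U(d)=U(u)$. Then $U(e)\le U(d)<\beta(u)$ and $U(e)<U(d)^+\le\alpha(e)$. In both cases $e$ is low.

For item 3, let $u$ be a low min state, and let $d$ be a child with $U(d)=U(u)$. Since $U(d)<\top$, the subtree of $d$ contains an expanded leaf. So $d$ is safe, by Theorem 1 and Lemma 1(a). Each left sibling $l$ of $d$ therefore satisfies
$$L(l)>\alpha(u)>U(d)\ge L(d)\ge L(u).$$
It follows that $d$ is the chosen child. We have $U(d)<\alpha(u)=\alpha(d)$. The terms of $\beta(d)$ are $\beta(u)$, the cuts $L(l)^-\ge\alpha(u)$, and right terms, which are at least $f>\beta(u)$. All of them exceed $U(d)$, so $d$ is low.

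*Step 3: every presently safe state $u\in Z\cup\{c\}$ that is visited from now on lies in $C$ or is low.*

We use induction on the order of visits. Suppose first that $u$ is reached by Traverse from its parent $w$. Either $w=s\in C$, or $w$ is a safe state of $Z$ and the induction hypothesis applies to it. If $w$ is a min state, Step 1 shows that $u$ is its chosen child, so $u$ lies in $C$ or is low by item 3. If $w$ is a max state, items 1 and 2 give the same conclusion.

Suppose next that $u$ is reached by Restart from a leaf $z$ with reward $p$. Then $z$ lies in the subtree of a right sibling of $u$, so $z\in Z$. At the time of that restart, $z$ is safe and $p>\beta(z)$, by Theorem 1. Lemma 1(c) gives $\beta(z)\ge\bot^+$, so $p\ne\bot$. Hence $z$ is already expanded at present, and is presently safe.

Since $\beta$ does not change, $z$ is not low. By induction $z\in C$, so the coming rollout also restarts from $z$. Moreover $p<f$. Otherwise that restart would return a max-guard $a$ with $U(a)\ge p>f>L(c)$, contradicting Lemma 1(c), as $c$ is a min-guard of $z$. When $p<f$, the result of Restart$(z)$ depends only on $p$ and the lower bounds, which do not change. So the coming rollout restarts at $u$ too, and $u\in C$. This proves Step 3.

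The state $c$ is safe, is not in $C$, and is not low because it is not in $Z$. So it is never visited again. ■

**Theorem 3.** *Fix a tree shape, the set $D$ and a first guess $f$. Let $B$ be a correct deterministic algorithm that, for every assignment of rewards in $D$, expands only leaves that Lazy-FSSS($f$) expands. Then $B$ always expands exactly the same leaves as Lazy-FSSS($f$), in the same order.*

**Proof.** Suppose the two algorithms have made the same expansions so far. If the bounds at the root have met, Lazy-FSSS stops, so $B$ cannot expand another leaf.

Otherwise the all-$\bot$ and all-$\top$ completions have different values, so $B$ must expand a new leaf $y$. Its choice of $y$ is the same on every completion. By Lemma 3, $y$ is the leaf that Lazy-FSSS expands next. ■

No restriction is placed on the time, memory or search order of $B$, and $B$ may be designed for the particular tree shape.

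### 5.4. The Size of the Saving

Let $D=\mathbb R\cup\{\pm\infty\}$. Consider the complete $b$-ary tree of height $h$, with a max root, alternating levels and $N=b^h$ leaves. When its value is finite, every correct algorithm expands at least $b^{\lceil h/2\rceil}+b^{\lfloor h/2\rfloor}-1\ge\sqrt N$ leaves [Knuth and Moore, 1975]. The following gap is therefore of the largest possible order.

**Theorem 4.** *Fix $b\ge2$. For every $h\ge8$ there is an assignment of rewards in $\{0,\dots,6\}$ on which:*

*(a) Lazy-FSSS($f$) expands $O(\sqrt N)$ leaves for every $f>5$;*

*(b) alpha-beta, and MTD($f$) for every $f>5$ and every $f<2$, each expand at least $N/b^8$ leaves;*

*(c) FSSS expands at least $N/b^8$ leaves.*

Part (b) covers SSS\* and Dual\*. Translating the rewards, or using symmetry when $f=\bot^+$, gives the same gap between Lazy-FSSS($f$) and MTD($f$) for every $f$.

**Proof.** Write $\mathbf 0$ and $\mathbf 6$ for subtrees with constant rewards $0$ and $6$. Write $\max[\cdots]$ for a max state whose last children are those listed and whose other children are copies of $\mathbf 0$. Define $\min[\cdots]$ in the same way with copies of $\mathbf 6$. Every subtree extends to depth $h$. We use two further kinds of subtree.

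- $P_v$ is a leaf of reward $v$, or $\max[P_v]$, or $\min[P_v]$, according to its depth. Its value is $v$. Its last leaf is called its *key*.
- $H$ has value $6$, and values are assigned from the top down. A last child inherits the value of its parent. Every other child has value $0$ under a max state and $6$ under a min state.

With $H_1$ and $H_2$ of the second kind, set
$$\begin{aligned}
G&=\max[\mathbf 0,\min[\mathbf 6,\max[\mathbf 0,S_1]]],\\
S_1&=\min[X_1,\max[\mathbf 0,S_2]], & X_1&=\max[P_5,H_1],\\
S_2&=\min[X_2,Y], & X_2&=\max[P_1,P_3],\\
Y&=\max[Q,P_4], & Q&=\min[P_2,H_2].
\end{aligned}$$
Then $V(X_1)=6$, $V(Q)=2$, $V(Y)=4$ and $V(X_2)=V(S_2)=V(S_1)=V(G)=3$. The roots of $H_1$ and $H_2$ are at depths $5$ and $8$, so each has at least $N/b^8$ leaves.

Both Lazy-FSSS and FSSS have the following property.

> (S) When a leaf is expanded, $U(a)<L(m)$ holds for each of its max-guards $a$ and min-guards $m$.

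For Lazy-FSSS this is Lemma 1(c). For FSSS, run with a fixed $\epsilon\in(0,1)$, it follows from Theorem 2 of Weinstein et al. [2012], which states that FSSS visits only states visited by alpha-beta. Indeed, suppose $U(a)\ge L(m)$. Fill the unexpanded leaves of $a$ with a large integer and those of $m$ with its negative. FSSS still expands the leaf, but now $V(a)\ge V(m)$, so alpha-beta prunes it.

Every leaf below $S_1$ has a max-guard $\mathbf 0$ and a min-guard $\mathbf 6$. So when such a leaf is expanded, (S) gives
$$U(a)<6\ \text{ for its max-guards }a,\qquad L(m)>0\ \text{ for its min-guards }m.\tag{7}$$
Until the key of $P_v$ is expanded, $L(P_v)\le0$ and $U(P_v)\ge6$. When it is expanded, (7) shows that its guards inside $P_v$ have $U=0$ or $L=6$, according to their type. From then on $L(P_v)=U(P_v)=v$.

*(a)* With all rewards known, $\gamma(Y)=3^-$. Hence $\alpha(Q)\ge\min(4^-,3^-)>2=V(P_2)$. So $H_2$ is not finally safe and is never visited.

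Suppose a rollout visits $H_1$, and hence $X_1$. Lemma 1(c) gives $U(P_5)<6$, so the key of $P_5$ is expanded and $L(X_1)\ge5$. The max-guards of the safe state $S_1$ are copies of $\mathbf 0$ with $U=0$, and $\alpha(S_1)$ has no right terms. So $\alpha(S_1)=0^+$. Also $L(S_1)\le3$, so $X_1$ is not the chosen child of $S_1$.

A restart at $X_1$ would come from a leaf to its right with reward at least $5$, and hence with reward $6$. But for that reward Restart returns, if any min-guard, the leftmost one, which is at depth $2$. So $H_1$ is never visited.

Apart from the five keys, all remaining leaves lie in constant subtrees attached to ancestors of keys. There are at most $5b$ of these subtrees at each depth. By (S), an expanded leaf cannot have both a max-guard and a min-guard inside one constant subtree. So at most $2b^{\lceil k/2\rceil}$ leaves are expanded in such a subtree of height $k$. The total is at most
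$$5+10b\sum_{k<h}b^{\lceil k/2\rceil}=O(\sqrt N).$$

*(b)* By Lemma 2, it suffices to show that all leaves of $H_1$, or all leaves of $H_2$, are finally safe.

Let $f>5$, and follow the path to a leaf of $H_1$. Its min-guards have value $6$, so $\beta>5$ throughout. Its max-guards have value at most $5$, and right terms of $\alpha$ arise only where $\gamma\le6^-$, so $\alpha<6$ throughout. Thus the leaf is finally safe.

Let $f<2$, and follow the path to a leaf of $H_2$. Its max-guards have value $0$, so $\alpha\le\max(0^+,f)<2$ throughout. Its min-guards have value at least $2$, and $\delta\ge0^+$ below the root, so $\beta>0$ throughout. Thus the leaf is finally safe.

*(c)* We recall how FSSS moves, writing $\hat\alpha,\hat\beta$ for its window. At a max state it takes the leftmost child maximizing $\min(\hat\beta,U)$. At a min state it takes the leftmost child minimizing $\max(\hat\alpha,L)$. The value $\hat\alpha$ is at most the largest upper bound of a sibling passed at a max state. After a min state, the new $\hat\beta$ is at most $\max(\hat\alpha,L(e))+\epsilon$ for each child $e$ not taken.

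Consider the rollouts that expand a leaf below $S_2$ while $L(Y)\le0$. By (7), they reach $S_2$ with $\hat\alpha\le0$.

None of them enters $P_3$. By (7), that would require the key of $P_1$ to be expanded. Then $L(X_2)\ge1$, and FSSS would prefer $Y$ to $X_2$. Hence $L(X_2)\le1$ during this period, and a rollout that enters $Y$ has $\hat\beta\le1+\epsilon<2\le U(Q)$. So $Q$ attains the largest clipped bound, and the rollout does not enter $P_4$.

FSSS ends with $L(Y)\ge3$. When $L(Y)$ first exceeds $0$, no leaf of $P_4$ has been expanded. So at that moment $L(H_2)>0$, which means $L(H_2)=6$.

Call a state of $H_2$ *settled* if $L=6$ or $U=0$ there. We claim that all children of a settled state are settled. At a max state with $U=0$ this is clear. At a max state with $L=6$, the last child has $L=6$, since the others have value $0$. It therefore contains an expanded leaf, and (7) gives $U=0$ at its left siblings. Min states are symmetric. Thus every leaf of $H_2$ is settled, and hence expanded. ■

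## 6. Discussion

The closest work is that of Weinstein et al. [2012], whose selection rule we use, and of Huang [2015], whose rollout policies match alpha-beta and SSS\*. The analysis also draws on older ideas. Ibaraki [1986] characterized the search procedures that dominate alpha-beta, and safety plays a similar role here for MTD($f$). Roizen and Pearl [1983] and Pijls and de Bruin [1992] described the states visited by SSS\* and its variant SSS-2. Lemma 2 is a criterion of that kind for an arbitrary first guess. Simulating an algorithm at an unknown parameter, and refining the parameter only when a comparison requires it, is the idea of parametric search [Megiddo, 1979].

The additional pruning has a computational price. Suppose $n$ leaves are expanded in a tree of height $h$ with at most $b$ children per state. Lazy-FSSS stores bounds at $O(hn)$ states. Each descent to a leaf, together with the restart that follows it, takes $O(bh)$ operations. A rollout has at most $n$ descents, because they end at distinct leaves. The total is $O(bhn^2)$, whereas FSSS spends $O(bh)$ per expansion. The method is therefore best suited to domains where evaluating a leaf is the main cost.

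Theorem 3 concerns inclusion of leaf sets. It does not say that Lazy-FSSS expands the fewest leaves on each individual tree, and its proof uses the fact that $\bot$ and $\top$ are possible rewards. Theorems 1, 2 and 4 apply unchanged to trees whose rewards are all finite real numbers. Theorem 4 determines the order of the largest saving, and we make no claim about the average saving. As in the earlier dominance results, the move ordering is fixed.

## 7. Future Work

Successive rollouts may repeat the same restarts. Caching them might give the same expansions in time nearly linear in $n$. It would also be useful to find an analogue of Theorem 3 for rewards that are promised to be finite but have no known bound, and to extend the construction to trees with chance states. Finally, experiments are needed to learn how much is saved in game-playing programs.
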